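# When can the risk of an inverse scatter matrix estimator be estimated? The elliptically symmetric case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an elliptically symmetric distribution, the Stein–Haff identity expresses the risk difference between the estimators $aS^++SG(X,S)$ and $aS^+$ of $\Sigma^{-1}$ through a second distribution, from which no data are observed. We ask whether this risk difference can be estimated. We call risk differences estimable if, for every smooth compactly supported correction $G$, statistics with bounded mean absolute error can make the worst-case bias arbitrarily small. This is equivalent to the existence of a Tweedie formula. We settle the question for every known density generator whose squared radius $T$ satisfies $E[T+1/T]<\infty$. If $S$ is singular, risk differences are estimable only under normality. If $S$ is invertible, they are estimable if and only if a logarithmic integral of the Mellin transform of $T$ diverges or a ratio of two Mellin transforms belongs to the Smirnov class. Divergence of the integral is equivalent to identifiability of the location–scatter mixtures of the model.

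*AMS subject classifications:* 62H12, 62C12, 62E10.

*Keywords:* Characterization of the normal distribution; Elliptically symmetric distributions; Identifiability; Inverse scatter matrix; Moore–Penrose inverse; Stein–Haff identity; Unbiased risk estimate.

## 1. Introduction

Under normality, the identities of Stein [22] and Haff [13] serve two purposes. They yield dominance conditions, and they supply a statistic whose expectation is a risk difference, so that estimators can be compared on the data at hand. The identities were extended to elliptically symmetric distributions by Kubokawa and Srivastava [17] and Fourdrinier, Strawderman and Wells [9], to the singular Wishart distribution by Kubokawa and Srivastava [18], and to singular elliptical models by Fourdrinier, Mezoued and Wells [8]. The elliptical versions still yield dominance conditions. This article determines when the second purpose can also be served.

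Let $X$ be a $p\times1$ vector and $U$ a $p\times n$ matrix, $n\ge1$, with joint density

$$
(x,u)\mapsto|\Sigma|^{-(n+1)/2}f\big((x-\theta)^\top\Sigma^{-1}(x-\theta)+\operatorname{tr}(\Sigma^{-1}uu^\top)\big). \tag{1.1}
$$

The generator $f$ is known, and $(\theta,\Sigma)$ ranges over $\Theta=\mathbb R^p\times\{\Sigma>0\}$. Put $S=UU^\top$ and $N=(n+1)p$, and let $T$ be the argument of $f$ evaluated at $(X,U)$. Its density is $c_Nt^{N/2-1}f(t)$, with $c_N=\pi^{N/2}/\Gamma(N/2)$. Throughout, we assume that

$$
E[T]<\infty\quad\text{and}\quad E[T^{-1}]<\infty. \tag{1.2}
$$

Set $F(t)=\frac12\int_t^\infty f$ and $K=E[T]/N$. We write $P_{\theta,\Sigma}$, $E_{\theta,\Sigma}$ for the model (1.1), and $P^*_{\theta,\Sigma}$, $E^*_{\theta,\Sigma}$, $T^*$ for the model with generator $F/K$. The first condition in (1.2) is needed to define $P^*$. The second holds whenever $aS^+$, with $a>0$ and $S^+$ the Moore–Penrose inverse, has finite quadratic risk, because $\operatorname{tr}S^+\ge1/(T\operatorname{tr}\Sigma)$.

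Under the loss $\operatorname{tr}(\hat\Sigma^{-1}-\Sigma^{-1})^2$, Fourdrinier, Mezoued and Wells [8] compare $aS^+$ with

$$
\hat\Sigma_G^{-1}=aS^++SG(X,S). \tag{1.3}
$$

We take $SG$ to be symmetric. By their Proposition 2.1, the expected loss difference is

$$
\Delta(G)=E_{\theta,\Sigma}\big[\operatorname{tr}\{(SG)^2+2aS^+SG\}\big]-2K\,E^*_{\theta,\Sigma}[h_G],\qquad h_G=\operatorname{div}_U(G^\top U). \tag{1.4}
$$

They regard the presence of two expectations as a drawback, and they circumvent it by bounding $F/f$. We ask whether it can be removed: *is there a statistic whose ordinary expectation equals $\Delta(G)$, or is at least uniformly close to it?*

Formula (1.4) has the same form whether or not $S$ is invertible, but the answer does not. For smooth compactly supported corrections, and statistics with bounded mean absolute error, we prove the following.

- If $G$ depends on $S$ alone, the bias can be made arbitrarily small for every generator (Proposition 2.2).
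- If $p>n$ and the model is not normal, every compactly supported $G(X,S)$ with $h_G\not\equiv0$ has an irreducible bias. Indeed, two priors give the same distribution of the data and different averages of $\Delta(G)$ (Theorem 3.1 and Corollary 3.1).
- If $p\le n$, there is a necessary and sufficient condition on the Mellin transform of $T$ (Theorem 4.1). It holds for multivariate $t$ distributions, which the bound on $F/f$ excludes. It fails for some generators with $F/f$ uniformly as close to $1$ as we please.

The starred expectation is also present in later work, such as Canu and Fourdrinier [4] and Haddouche, Fourdrinier and Mezoued [12]. Boisbunon et al. [2] accommodate it through a notion of $E^*$-unbiasedness. Fathi et al. [7] identify $P^*$ as a zero bias distribution and bound the bias of the Gaussian risk estimate in non-Gaussian location models. It is classical that $P^*=P$ characterizes the normal law. Our characterization is stronger, since it allows $h_G$ to be replaced by another statistic. For location estimation with scalar scatter and a loss that does not involve the scale, a residual vector does give unbiased risk estimates for all generators; see Brandwein and Strawderman [3]. Completeness of $(X,S)$ for scalar scatter, which concerns uniqueness rather than existence of unbiased estimates, is studied in [10].

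Several of our tools are borrowed. The link between unbiased risk estimates and prior-free Bayes formulas (Efron [6]) is developed by Raphan and Simoncelli [21]. Differential equations in the parameters as obstructions to identifiability are the subject of Le et al. [19], and the determinantal equation we use is in the spirit of John's range conditions [15]. The logarithmic integral and the inner–outer factorization come from Krein [16] and Beurling [1]. Identifiability is treated for finite elliptical mixtures by Holzmann, Munk and Gneiting [14], and for infinite normal location–scale mixtures by Nguyen and Nguyen [20]. We know of no earlier characterization of the generators for which (1.4) can be estimated.

Section 2 defines estimability and relates it to Bayes estimators. Sections 3 and 4 treat singular and invertible $S$. Section 5 gives examples and Section 6 concludes. Three technical lemmas are proved in the Appendix.

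We denote the orthogonal group by $\mathcal O_n$, and identify functions of $(x,s)$ with functions of $(x,u)$ that are invariant under $u\mapsto uO$, $O\in\mathcal O_n$. The open set of $(x,u)$ with $\operatorname{rk}u=n\wedge p$ is $\mathcal Y$. The frequency dual to $(x,u)$ is the $p\times(n+1)$ matrix $w=(\xi,\Xi)$. If $\omega(\|v\|^2)$ is the characteristic function of the uniform law on the unit sphere of $\mathbb R^N$, then that of $P_{\theta,\Sigma}$ is

$$
e^{i\xi^\top\theta}\,\Phi\big(\operatorname{tr}(\Sigma ww^\top)\big),\qquad\Phi(r)=E[\omega(rT)]. \tag{1.5}
$$

The same holds for $P^*_{\theta,\Sigma}$, with $\Phi^*(r)=E[\omega(rT^*)]$. Finally, put $M(z)=E[T^z]$. By Fubini's theorem,

$$
K\,E[(T^*)^z]=\frac{M(z+1)}{N+2z} \tag{1.6}
$$

when $\operatorname{Re}z>-N/2$ and $M(\operatorname{Re}z+1)<\infty$. For real $z>-N/2$, (1.6) always holds in $[0,\infty]$.

## 2. Estimable risk differences

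Call $G$ a *test correction* if $SG$ is symmetric and $(x,u)\mapsto G(x,uu^\top)$ is smooth with compact support in $\mathcal Y$. Both integrands in (1.4) are then bounded, and only the second raises a difficulty. For a bounded measurable $h(X,S)$, define

$$
\mathfrak b(h)=\inf_\eta\ \sup_{\Theta}\ \big|E_{\theta,\Sigma}[\eta]-K\,E^*_{\theta,\Sigma}[h]\big|, \tag{2.1}
$$

where $\eta$ ranges over the statistics with $\sup_\Theta E_{\theta,\Sigma}|\eta|<\infty$. Thus $2\mathfrak b(h_G)$ is the infimum of the worst-case bias over all estimators of $\Delta(G)$ with bounded mean absolute error.

For a finite signed measure $\pi$ on $\Theta$, let $P_\pi=\int P_{\theta,\Sigma}\,d\pi$ and $P^*_\pi=\int P^*_{\theta,\Sigma}\,d\pi$, with densities $m_\pi$ and $m^*_\pi$. If $P_\pi=0$, then $\int E_{\theta,\Sigma}[\eta]\,d\pi=0$ for every $\eta$ in (2.1). Hence

$$
K\,\Big|\int h\,dP^*_\pi\Big|\le\|\pi\|\,\mathfrak b(h)\qquad\text{whenever }P_\pi=0. \tag{2.2}
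$$

Such a $\pi$ has total mass zero. It is therefore a multiple of the difference of two proper priors with the same marginal distribution of $(X,U)$.

For a proper prior $\pi$, the Bayes estimator within the class (1.3) is

$$
\hat\Sigma_\pi^{-1}=E[SS^+\Sigma^{-1}SS^+\mid X,U]=S^+U\,E[U^\top\Sigma^{-1}U\mid X,U]\,U^\top S^+.
$$

It is well defined because $\operatorname{tr}(U^\top\Sigma^{-1}U)\le T$.

**Proposition 2.1.** *Consider the following properties.*

(a) *(Estimability.) $\mathfrak b(h_G)=0$ for every test correction $G$.*

(b) *(Tweedie property.) Two proper priors with the same marginal distribution of $(X,U)$ have almost surely the same Bayes estimator.*

(c) *For every finite signed measure $\pi$, $P_\pi=0$ implies $P^*_\pi=0$.*

*Then* (a) *implies* (c), *and* (b) *is equivalent to* (c). *If $p\le n$, all three are equivalent.*

Corollary 3.1 will show that they are also equivalent when $p>n$.

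**Proof.** We first note that, in the sense of distributions on $\mathcal Y$,

$$
\operatorname{tr}(u^\top\nabla_um^*_\pi)=0\quad\Longrightarrow\quad m^*_\pi=0. \tag{2.3}
$$

Indeed, the equation gives $m^*_\pi(x,\lambda u)=m^*_\pi(x,u)$ a.e. for each $\lambda>0$, and $m^*_\pi$ is integrable.

Assume (a) and let $P_\pi=0$. Apply (2.2) to $G=gI_p$. This gives $\int\operatorname{div}_u(gu)\,m^*_\pi=0$ for every $\mathcal O_n$-invariant $g\in C_c^\infty(\mathcal Y)$. As $m^*_\pi$ is invariant, the same holds for every $g\in C_c^\infty(\mathcal Y)$, and (2.3) gives (c).

Next, since $F'=-f/2$, every proper prior satisfies

$$
m_\pi\;u^\top\hat\Sigma_\pi^{-1}u=-K\,u^\top\nabla_um^*_\pi \tag{2.4}
$$

in the sense of distributions on $\mathcal Y$. The matrix $u^\top\hat\Sigma^{-1}_\pi u$ determines $\hat\Sigma_\pi^{-1}$, so (c) implies (b). Conversely, assume (b) and take two priors with the same marginal. Subtracting the traces of their identities (2.4) and using (2.3) gives (c).

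Finally, let $p\le n$ and assume (c). Write $(X,U)=(\theta,0)+\Sigma^{1/2}Z$, where the last $n$ columns of $Z$ have rank $p$ almost surely. For such a $Z$, the set of $(\theta,\Sigma)$ that send $Z$ into a given compact subset of $\mathcal Y$ is compact. By dominated convergence, $E_{\theta,\Sigma}[\eta]$ and $E^*_{\theta,\Sigma}[\eta]$ therefore belong to $C_0(\Theta)$ for all $\eta\in C_c(\mathcal Y)$. If $\mathfrak b(h_G)>0$, the Hahn–Banach and Riesz theorems give a finite signed $\pi$ that annihilates all these functions $E_{\theta,\Sigma}[\eta]$, but not $E^*_{\theta,\Sigma}[h_G]$. Then $P_\pi=0$ and $P^*_\pi\ne0$, a contradiction. □

No obstruction arises from corrections that ignore $X$.

**Proposition 2.2.** *For all $n$, $p$ and $f$, if $h=h(S)$ is bounded and has compact support in $\{u\ne0\}$, then $\mathfrak b(h)=0$.*

**Proof.** Let $\rho$ be the density of $\log T$, and $\rho^*$ be $K$ times that of $\log T^*$. Then $\rho^*(t)=c_Ne^{Nt/2}F(e^t)\le E[T]/2$, so $\rho^*\in L^2(\mathbb R)$. The function $M$ is analytic in $|\operatorname{Re}z|<1$, so the Fourier transform $M(iy)$ of $\rho$ is nonzero a.e. By Plancherel's theorem, $\{\mu*\rho:\mu\in C_c(\mathbb R)\}$ is dense in $L^2(\mathbb R)$.

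Put $\eta=\int h(e^tS)\mu(t)\,dt$, which is bounded. The matrix $S/T$ is independent of $T$ and has the same law in both models. Hence

$$
\big|E_{\theta,\Sigma}[\eta]-KE^*_{\theta,\Sigma}[h]\big|\le\|\mu*\rho-\rho^*\|_2\ \sup_s\Big(\int h^2(e^ts)\,dt\Big)^{1/2}.
$$

The supremum is finite by the assumption on the support. □

## 3. The singular case

In this section $p>n$, so that $N\ge4$ and $E[1/T^*]<\infty$ by (1.6). Let $T'$ be a copy of $T$, independent of $T^*$. Define a finite signed measure on $(0,\infty)$ by

$$
\kappa(B)=E\Big[\Big(\frac1{T^*}-\frac1{T'}\Big)\mathbb 1_B(T^*T')\Big]. \tag{3.1}
$$

**Lemma 3.1.** *If $\kappa=0$, the model is normal.*

**Proof.** If $\kappa=0$, then $E[g(T^*T')/T^*]=E[g(T^*T')/T']$ in $[0,\infty]$ for every measurable $g\ge0$. Take $g(\lambda)=\lambda^j$ with $j\ge1$. By (1.6),

$$
\frac{M(j)^2}{N+2j-2}=\frac{M(j+1)M(j-1)}{N+2j}.
$$

Since $M(0)=1$ and $M(1)=NK$, induction shows that all moments are finite and that $M(j+1)=K(N+2j)M(j)$. These are the moments of $K\chi^2_N$, and they determine that law. □

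Fix a set $I$ of $n+1$ row indices, which is possible because $p>n$. For a $p\times(n+1)$ matrix $v$, let $v_I$ be the square submatrix with these rows, and put $d(v)=(\det v_I)^2$. For a Schwartz function $\chi(\xi,v)$ on $\mathbb R^p\times\mathbb R^{p\times(n+1)}$, define

$$
\mathcal T\chi(w)=\int d(\sqrt\lambda\,w)\,\chi(\xi,\sqrt\lambda\,w)\,\kappa(d\lambda),\qquad w=(\xi,\Xi). \tag{3.2}
$$

The next lemma, proved in Appendix A.1, supplies the priors.

**Lemma 3.2.** *For every real $\psi\in C_c^\infty(\Theta)$ there is a finite signed measure $\pi_\psi$ such that $P_{\pi_\psi}=0$ and $P^*_{\pi_\psi}$ has characteristic function $\mathcal T\chi_\psi$, where*

$$
\chi_\psi(\xi,v)=\int_\Theta\psi(\theta,\Sigma)\,e^{i\xi^\top\theta-\operatorname{tr}(\Sigma vv^\top)}\,d\theta\,d\Sigma.
$$

Call the support of the distributional Fourier transform of $(x,u)\mapsto h(x,uu^\top)$ the *spectrum* of $h$.

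**Theorem 3.1.** *Let $p>n$ and assume that the model is not normal. Let $h(X,S)$ be a bounded measurable function whose spectrum contains a matrix of rank $n+1$. This is so, in particular, if $h$ is Lebesgue integrable in $(x,u)$ and not a.e. zero. Then there are two proper priors that give the same marginal distribution of $(X,U)$ and different averages of $E^*_{\theta,\Sigma}[h]$. Consequently, $\mathfrak b(h)>0$.*

**Proof.** The integrable case is covered because $h$ then has a continuous nonzero Fourier transform, and matrices of rank $n+1$ are dense. In view of (2.2), it suffices to prove the following for each $I$: if $\int h\,dP^*_{\pi_\psi}=0$ for all $\psi$, then the spectrum of $h$ does not meet $\{d\ne0\}$.

*Step 1: a tempered distribution.* The function $d(v)\chi(\xi,v)$ is the Fourier transform of a Schwartz function $g$. The integrand of (3.2) is the Fourier transform of the image of $g(x,y)\,dx\,dy$ under the surjective linear map $(x,y)\mapsto(x,0)+\sqrt\lambda\,y$. Hence $\mathcal T\chi$ is the Fourier transform of an integrable function $\tau_\chi$, with $\|\tau_\chi\|_1\le\|\kappa\|\,\|g\|_1$. It follows that $\ell(\chi)=\int h\,\tau_\chi$ is a tempered distribution. By assumption, $\ell(\chi_\psi)=0$ for all $\psi$.

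*Step 2: $\ell$ vanishes on invariant functions.* Take $\psi=\psi_1(\theta)\psi_2(\Sigma)$. The Fourier transforms of the $\psi_1$ span a dense subspace of the Schwartz space, and $\Sigma\mapsto e^{-\operatorname{tr}(\Sigma vv^\top)}$ is a smooth map into the Schwartz space. So $\ell$ annihilates $\chi_1(\xi)e^{-\operatorname{tr}(\Sigma vv^\top)}$ for every Schwartz function $\chi_1$ and every $\Sigma>0$. Differentiating at $\Sigma=I_p/2$ shows that it annihilates

$$
\chi_1(\xi)\,Q(vv^\top)\,e^{-\|v\|^2/2}
$$

for every polynomial $Q$. Polynomial multiples of a Gaussian are dense in the Schwartz space, and every polynomial invariant under $v\mapsto vO$, $O\in\mathcal O_{n+1}$, is a polynomial in $vv^\top$. Averaging over $\mathcal O_{n+1}$, we conclude that $\ell(\chi)=0$ for every Schwartz function $\chi$ that is $\mathcal O_{n+1}$-invariant in $v$.

*Step 3: inversion of $\mathcal T$.* Let $\phi\in C_c^\infty(\{d\ne0\})$ be invariant under $\Xi\mapsto\Xi O$, $O\in\mathcal O_n$. By Lemma 3.1, there is $\beta\in C_c^\infty(0,\infty)$ with $\int\beta\,d\kappa=1$. Choose $\chi_0\in C_c^\infty(\mathbb R^p)$ equal to $1$ at the first column of every matrix in the support of $\phi$.

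When $d(v)\ne0$ and $\xi_I\ne0$, put $y=v_I^{-1}\xi_I$, and let $O_y\in\mathcal O_{n+1}$ have first column $y/\|y\|$. Define

$$
\chi(\xi,v)=\chi_0(\xi)\,\beta(\|y\|^{-2})\,\frac{\phi(\|y\|\,vO_y)}{d(v)},
$$

and set $\chi=0$ elsewhere. By the invariance of $\phi$, the choice of $O_y$ is immaterial, and locally $O_y$ can be chosen smoothly. The support of $\chi$ is a compact subset of $\{d(v)\ne0,\ \xi_I\ne0\}$, so $\chi\in C_c^\infty$. Replacing $v$ by $vO$ replaces $y$ by $O^\top y$, so $\chi$ is $\mathcal O_{n+1}$-invariant in $v$.

For $v=\sqrt\lambda\,w$ with $d(w)\neq0$, we have $y=e_1/\sqrt\lambda$, and hence $d(v)\chi(\xi,v)=\beta(\lambda)\phi(w)$. Thus $\mathcal T\chi=\phi$. By Step 2, $h$ annihilates the inverse Fourier transform of $\phi$. Since $h$ is $\mathcal O_n$-invariant, the same holds for every $\phi\in C_c^\infty(\{d\ne0\})$. As this set is symmetric about the origin, the claim follows. □

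**Corollary 3.1.** *Let $p>n$. Each of the properties* (a), (b), (c) *holds if and only if the model is normal. For any other generator, $\mathfrak b(h_G)>0$ for every test correction with $h_G\not\equiv0$, and in particular whenever $\int\operatorname{tr}(sG)\,dx\,du\ne0$.*

**Proof.** Under normality $P^*=P$, so all three properties hold. Otherwise Theorem 3.1 shows that (c) fails, and then (a) and (b) fail by Proposition 2.1. The last assertion follows from $\int\|u\|^2h_G=-2\int\operatorname{tr}(sG)$. □

The same obstruction arises in the estimation of $\theta$ for $p>n$, which Chételat and Wells [5] study in the normal case.

**Corollary 3.2.** *Let $p>n$ and assume that the model is not normal. Let $g(X,S)\not\equiv0$ be smooth, with compact support in $\mathcal Y$ and values in the range of $S$. Under the loss $(\hat\theta-\theta)^\top\Sigma^{-1}(\hat\theta-\theta)$, the worst-case bias of estimators of the risk difference between $X+g$ and $X$ is bounded away from zero, over all estimators with bounded mean absolute error.*

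**Proof.** Integration by parts shows that the risk difference is $KE^*_{\theta,\Sigma}[h]$, with $h=2\operatorname{div}_xg+\operatorname{div}_u(gg^\top s^+u)$. Since $\int\|u\|^2h=-2\int\|g\|^2\ne0$, Theorem 3.1 applies. □

**Remark 3.1.** Compact support is not the cause of the phenomenon. Let $h$ be a bounded function of $(\|X\|^2,\operatorname{tr}S)$ with $\mathfrak b(h)=0$, in a non-normal model with $p>n$. Its spectrum is invariant under separate rotations of $\xi\in\mathbb R^p$ and $\Xi\in\mathbb R^{pn}$. By Theorem 3.1, it lies in $\{\xi=0\}\cup\{\Xi=0\}$.

A bounded function with spectrum in $\{\Xi=0\}$ does not depend on $u$. Applying this to the convolutions of $h$ with Schwartz functions whose spectra are compact and avoid $\{\xi=0\}$, we see that $h(x,u+u_0)-h(x,u)$ has spectrum in $\{\xi=0\}$, and so does not depend on $x$. Hence $h$ must be a function of $X$ plus a function of $S$.

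## 4. The invertible case

Let $H^\infty$ be the space of bounded analytic functions on $\mathbb C_-=\{\operatorname{Re}z<0\}$. The Smirnov class $\mathcal N^+$ consists of the quotients $g_1/g_2$ with $g_1,g_2\in H^\infty$ and $g_2$ outer. We identify these functions with their boundary values on $i\mathbb R$. The following standard facts will be used; see Garnett [11, Chapter II].

- A function $Q\in L^1(dr/r)$ vanishes a.e. on $(1,\infty)$ if and only if $\int_0^\infty r^{-z-1}Q(r)\,dr$, $z\in i\mathbb R$, belongs to $H^\infty$.
- A nonzero $g\in H^\infty$ satisfies $\int\log|g(iy)|\,(1+y^2)^{-1}dy>-\infty$.
- A function in $\mathcal N^+$ with bounded boundary values belongs to $H^\infty$.
- A nonzero $g\in H^\infty$ is the product of a Blaschke product, a singular inner function and an outer function. If $g$ continues analytically across $i\mathbb R$, its singular factor is $e^{cz}$ for some $c\ge0$.

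Define

$$
J=\int_{-\infty}^\infty\frac{\log|M(iy)|}{1+y^2}\,dy\in[-\infty,0],\qquad R(z)=\frac{M(z+1)}{(N+2z)M(z)}. \tag{4.1}
$$

By uniqueness of boundary values, if $R\in\mathcal N^+$, then its extension to $\mathbb C_-$ agrees with (4.1) on $-1<\operatorname{Re}z<0$.

For a finite complex measure $\nu$ on $(0,\infty)$, put $\hat\nu(z)=\int s^z\nu(ds)$ and

$$
q_\nu(r)=\int\Phi(rs)\,\nu(ds),\qquad q^*_\nu(r)=\int\Phi^*(rs)\,\nu(ds),\qquad\gamma(z)=\frac{4^{-z}\,\Gamma(1-z)}{(1-z)\,\Gamma(N/2+z)}.
$$

The function $\gamma$ is analytic and has no zeros in $|\operatorname{Re}z|<1$. By Stirling's formula, $\gamma$ is bounded on $i\mathbb R$, and $1/\gamma$ grows at most polynomially on $|\operatorname{Re}z|\le1/2$. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.1.** *The function $q_\nu$ vanishes on $[1,\infty)$ if and only if $\gamma M\hat\nu\in H^\infty$. The function $q^*_\nu$ vanishes on $[1,\infty)$ if and only if $R\gamma M\hat\nu\in H^\infty$.*

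**Lemma 4.2.** *Assume that $J>-\infty$. For each $\varepsilon\in(0,1/4)$ there is a finite complex measure $\nu\neq0$ such that $W=\gamma M\hat\nu$ belongs to $H^\infty$, has no singular inner factor, and has no zeros in $\operatorname{Re}z\le-\varepsilon$.*

**Theorem 4.1.** *Let $p\le n$.*

(i) *The mixtures of the model* (1.1) *are identifiable, in the sense that $P_\pi=0$ implies $\pi=0$, if and only if $J=-\infty$.*

(ii) *The equivalent properties* (a), (b), (c) *hold if and only if $J=-\infty$ or $R\in\mathcal N^+$.*

**Proof.** *Sufficiency.* Let $P_\pi=0$. Fix $w=(\xi,\Xi)\ne0$ and put $A=ww^\top$. For $r\ge1$, the matrix $rA-\xi\xi^\top$ is positive semidefinite. Because $p\le n$, it equals $\Xi_r\Xi_r^\top$ for some $p\times n$ matrix $\Xi_r$.

Let $\nu$ be the image of $e^{i\xi^\top\theta}\pi(d\theta,d\Sigma)$ under $(\theta,\Sigma)\mapsto\operatorname{tr}(\Sigma A)$. By (1.5), $q_\nu(r)$ is the characteristic function of $P_\pi$ at $(\xi,\Xi_r)$. So $q_\nu$ vanishes on $[1,\infty)$, and $\gamma M\hat\nu\in H^\infty$ by Lemma 4.1.

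Suppose that $J=-\infty$. Since $\gamma\hat\nu$ is bounded, the logarithmic integral of $\gamma M\hat\nu$ diverges, so this function is zero. Hence $\nu=0$. In particular,

$$
\int e^{i\xi^\top\theta-\operatorname{tr}(\Sigma A)}\,d\pi=0\qquad\text{for all }\xi\text{ and all }A>\xi\xi^\top.
$$

Uniqueness of Laplace transforms in $\Sigma$, followed by uniqueness of Fourier transforms in $\theta$, gives $\pi=0$. Property (c) follows.

Suppose instead that $R\in\mathcal N^+$. Then $R\gamma M\hat\nu\in\mathcal N^+$, and its boundary values are bounded by (1.6). It therefore belongs to $H^\infty$, and Lemma 4.1 gives $q^*_\nu(1)=0$. This is the characteristic function of $P^*_\pi$ at $w$, so (c) holds.

*Necessity.* Let $J>-\infty$, and take $\nu$ and $W$ from Lemma 4.2. Choose a real Schwartz function $\psi$ on $\mathbb R^p$ whose Fourier transform $\hat\psi$ vanishes exactly on $\{\|\xi\|\le1\}$. Let $\pi$ be the image of $\psi(\theta)\,d\theta\,\nu(ds)$ under $(\theta,s)\mapsto(\theta,sI_p)$. The characteristic functions of $P_\pi$ and $P^*_\pi$ are

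$$
\hat\psi(\xi)\,q_\nu(\|w\|^2)\qquad\text{and}\qquad\hat\psi(\xi)\,q^*_\nu(\|w\|^2).
$$

The first vanishes identically by Lemma 4.1. The real or the imaginary part of $\pi$ is nonzero, which proves (i).

If (c) holds, the second also vanishes. Then $q^*_\nu=0$ on $[1,\infty)$, so $RW\in H^\infty$. Thus $R$ is the boundary function of the meromorphic function $(RW)/W$ on $\mathbb C_-$, whose poles lie in $\operatorname{Re}z>-\varepsilon$. By uniqueness of boundary values, this function does not depend on $\varepsilon$. It therefore has no poles, and the Blaschke factor of $W$ divides $RW$. Since $W$ has no singular factor, $R\in\mathcal N^+$. □

## 5. Examples

Throughout this section $N\ge3$. Whenever $p>n$, Corollary 3.1 shows that estimability fails for all the non-normal generators below. We therefore take $p\le n$.

**Example 5.1.** For a variance mixture of normals satisfying (1.2),

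$$
|M(iy)|\le|\Gamma(N/2+iy)|/\Gamma(N/2).
$$

The right side decays exponentially, so $J=-\infty$ and risk differences are estimable.

The same holds if $f$ is analytic in $\operatorname{Re}t>0$ and is $O(e^{-c|t|})$ on $|\arg t|\le\pi/4$ for some $c>0$. Indeed, rotating the path of integration gives $M(iy)=O(e^{-\pi|y|/4})$. This covers Examples 4.2–4.4 of [8].

For the $t$ distribution with $k>2$ degrees of freedom, a direct calculation gives

$$
R(z)=\frac{k}{k-2-2z}=\frac k2\int_1^\infty\lambda^{z-k/2}\,d\lambda.
$$

By (1.6), a bounded $h$ that depends on $S$ alone then has an exactly unbiased counterpart, whatever $n$ and $p$:

$$
KE^*_{\theta,\Sigma}[h(S)]=E_{\theta,\Sigma}\Big[\frac k2\int_1^\infty h(\lambda S)\,\lambda^{-k/2}\,d\lambda\Big].
$$

**Example 5.2.** Let $f=f_0\mathbb 1_{[0,t_0]}$, with $f_0\in C^1[0,t_0]$ and $f_0(t_0)>0$. This includes the uniform distribution on an ellipsoid, the truncated normal distribution, and Example 4.5 of [8]. We show that risk differences are not estimable.

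Integration by parts and the Riemann–Lebesgue lemma give

$$
M(z)\sim\frac{c_Nf_0(t_0)\,t_0^{N/2+z}}{N/2+z}\qquad\text{as }|z|\to\infty,\ \operatorname{Re}z\ge0.
$$

Hence $J>-\infty$, the function $M$ has finitely many zeros $\zeta$ with $\operatorname{Re}\zeta\ge0$, and $g(z)=M(z+1)/M(z)$ tends to $t_0$ in this half-plane.

Suppose that $R\in\mathcal N^+$. Then $g=(N+2z)R$ is meromorphic on $\mathbb C$, has no poles in $\mathbb C_-$, and vanishes at $-N/2$. Multiply it by $(z-\zeta)/(z-1)$ for each of its poles $\zeta$ on $i\mathbb R$. The product is in $\mathcal N^+$ and has bounded boundary values, so it is bounded on $\mathbb C_-$. Thus $g$ is bounded near infinity, and hence is rational. Write

$$
g(z)=t_0\{1+c/z+O(z^{-2})\},
$$

where the real number $c$ is the sum of the poles of $g$ minus the sum of its zeros. In $\operatorname{Re}z\ge0$, up to cancellations, the poles are the $\zeta$ and the zeros are the $\zeta-1$ with $\operatorname{Re}\zeta\ge1$. In $\mathbb C_-$ there are only zeros, and one of them is $-N/2$. Therefore $c\ge N/2$, and $g(x)>t_0$ for large real $x$. This contradicts $T\le t_0$.

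**Example 5.3.** Let $f(t)\propto e^{-t/2}+\epsilon(1-t)_+$ with $\epsilon>0$, so that $1/(1+\epsilon)\le F/f\le1$. With $s=N/2+z$,

$$
M(z)\propto\Gamma(s)\mu(s),\qquad R(z)=\frac{\mu(s+1)}{2\mu(s)},\qquad\mu(s)=2^s+\frac{\epsilon}{\Gamma(s+2)}.
$$

Here $|M(iy)|$ is of exact order $y^{-2}$ at infinity, so $J>-\infty$. The function $\mu$ has infinitely many negative zeros, because $1/\Gamma$ oscillates with unbounded amplitude. A common zero of $\mu(s)$ and $\mu(s+1)$ must satisfy $s+2=1/2$. So $R$ has poles in $\mathbb C_-$, and risk differences are not estimable for any $\epsilon>0$. In particular, no bounds $c\le F/f\le b$ with $c<b$ can guarantee estimability, since $\Sigma$ can be rescaled to place this example between them.

**Example 5.4.** The second alternative in Theorem 4.1(ii) is needed. We use a periodic factor, as in Stieltjes' classical examples for the moment problem. With $e=3N/2+9$, let

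$$
M_0(z)\propto\frac{\Gamma(N/2+z)\Gamma(N+z)\Gamma(2-z)\Gamma(3-z)\Gamma(4-z)}{\Gamma(e-z)},\qquad M_0(0)=1.
$$

This is the Mellin transform of a product $T_0$ of independent gamma, inverse gamma and inverse beta variables. The density $\rho_0$ of $\log T_0$ is continuous and positive.

In the strip $-(N+1)/2\le\operatorname{Re}z\le5/2$, the only poles of $M_0$ are simple ones at $-N/2$ and $2$, and $|M_0(x+iy)|$ is of exact order $y^{-2}\exp(-2\pi|y|)$. Shifting the inversion contour shows that $\rho_0(t)$ is asymptotic to a positive multiple of $\exp(Nt/2)$ at $-\infty$, and of $\exp(-2t)$ at $+\infty$. It also shows that the real continuous function with transform $M_0(z)\cos2\pi z$ is bounded in modulus by a multiple of $\rho_0$. Hence, for small $\epsilon>0$,

$$
M(z)=M_0(z)\,\frac{1+\epsilon\cos2\pi z}{1+\epsilon}
$$

defines a generator satisfying (1.2). It has $J>-\infty$, while

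$$
R(z)=\frac{(N+z)(e-1-z)}{2(1-z)(2-z)(3-z)}\in H^\infty.
$$

In this model the marginal distribution does not determine the prior, but it does determine the Bayes estimator.

## 6. Concluding remarks

The difference between the two cases comes from one matrix. To pass from $P$ to $P^*$, one must dilate $ww^\top$ while keeping fixed the frequency $\xi$ dual to the unknown location. This requires $r\,ww^\top-\xi\xi^\top$ to be positive semidefinite of rank at most $n$. When $p\le n$, every $r\ge1$ is allowed, and the problem becomes one of one-sided prediction. When $p>n$ and $w$ has full rank, only $r=1$ is allowed, and normality is forced.

Our results do not affect the dominance arguments based on (1.4), which need only the sign of $\Delta(G)$. They show that, outside the cases characterized here, the two expectations cannot in general be replaced by one.

Two limits should be noted. The positive results give arbitrarily small bias, but in general neither exact unbiasedness nor control of the variance. The negative results concern bounded $h$ and statistics with bounded mean absolute error. The two priors also rule out any unbiased statistic that is integrable under their common marginal, but we make no claim beyond that class.

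## Appendix

### A.1. Proof of Lemma 3.2

Let $\partial$ be the $(n+1)\times(n+1)$ matrix of operators $\frac12(1+\delta_{ij})\,\partial/\partial\Sigma_{ij}$, $i,j\in I$. Set

$$
\mathcal D=\det\partial,\qquad\mathcal B=\sum_{i,j\in I}(\operatorname{adj}\partial)_{ij}\,\frac{\partial^2}{\partial\theta_i\,\partial\theta_j}.
$$

Fix $w\ne0$, and put $A_I=w_Iw_I^\top$ and $r=\operatorname{tr}(\Sigma ww^\top)$. Then $\partial r=A_I$. The matrix $A_I-\xi_I\xi_I^\top=\Xi_I\Xi_I^\top$ has rank at most $n$, so

$$
\xi_I^\top(\operatorname{adj}A_I)\,\xi_I=\det A_I-\det(A_I-\xi_I\xi_I^\top)=d(w).
$$

Hence, for every smooth $\varphi$ on $(0,\infty)$,

$$
\mathcal D\{e^{i\xi^\top\theta}\varphi(r)\}=d(w)\,e^{i\xi^\top\theta}\varphi^{(n+1)}(r),\qquad\mathcal B\{e^{i\xi^\top\theta}\varphi(r)\}=-d(w)\,e^{i\xi^\top\theta}\varphi^{(n)}(r). \tag{A.1}
$$

Let $C\sim\chi^2_N$ be independent of $T'$. Writing $\dagger$ for the formal adjoint, define $\pi_\psi$ by

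$$
\int g\,d\pi_\psi=(-1)^n\int_\Theta E\Big[\Big(\frac{\mathcal D^\dagger\psi}{T'}-T'\,\mathcal B^\dagger\psi\Big)(\theta,\Sigma)\;g(\theta,2CT'\Sigma)\Big]\,d\theta\,d\Sigma.
$$

This is a finite signed measure by (1.2).

Let $V$ stand for $T$ or $T^*$, taken independent of $(C,T')$, and let $g$ be the characteristic function at $w$ of the corresponding model. Since $E[\omega(2Cs)]=e^{-s}$,

$$
E\big[(T')^{\pm1}g(\theta,2CT'\Sigma)\big]=e^{i\xi^\top\theta}\,E\big[(T')^{\pm1}e^{-rVT'}\big].
$$

Integrating by parts and using (A.1), we obtain

$$
\int g\,d\pi_\psi=\int_\Theta\psi\,e^{i\xi^\top\theta}\,d(w)\,E\Big[\Big(\frac1V-\frac1{T'}\Big)(VT')^{n+1}e^{-rVT'}\Big]\,d\theta\,d\Sigma.
$$

The expectation converges absolutely because $E[1/V+1/T']<\infty$. For $V=T$ it is zero, as $V$ and $T'$ are exchangeable. For $V=T^*$ the right side is $\mathcal T\chi_\psi(w)$, by (3.1) and the identity $d(\sqrt\lambda\,w)=\lambda^{n+1}d(w)$. The case $w=0$ follows by continuity. □

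### A.2. Proof of Lemma 4.1

For a bounded continuous $q$, put

$$
\mathcal Aq(r)=q(r)-\int_1^\infty q(\lambda r)\lambda^{-2}\,d\lambda=q(r)-r\int_r^\infty q(x)x^{-2}\,dx.
$$

If $q=0$ on $[1,\infty)$, then $\mathcal Aq=0$ there. Conversely, if $\mathcal Aq=0$ on $[1,\infty)$, differentiation shows that $q$ is constant there. The constant is zero if $q$ tends to zero at infinity, as $q_\nu$ does.

We have $\omega(r)=1+O(r)$ at $0$ and $\omega(r)=O(r^{-(N-1)/4})$ at infinity. For $-(N-1)/4<\operatorname{Re}z<0$, taking Mellin transforms in $E[\omega(2Cr)]=e^{-r}$ gives

$$
\int_0^\infty r^{-z-1}\omega(r)\,dr=\frac{4^{-z}\,\Gamma(N/2)\,\Gamma(-z)}{\Gamma(N/2+z)}.
$$

The operator $\mathcal A$ multiplies this transform by $-z/(1-z)$. Moreover, $\mathcal A\omega(r)=O(r\log(1/r))$ at $0$, so the transform of $\mathcal A\omega$ converges absolutely for $-(N-1)/4<\operatorname{Re}z<1$. By analytic continuation it equals $\Gamma(N/2)\gamma(z)$ there.

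It follows that $\mathcal Aq_\nu(r)=\int E[\mathcal A\omega(rsT)]\,\nu(ds)$ is continuous and belongs to $L^1(dr/r)$, with transform $\Gamma(N/2)\gamma M\hat\nu$ on $i\mathbb R$. The first fact quoted in Section 4 gives the first assertion. The second follows in the same way, since $E[(T^*)^z]=R(z)M(z)/K$. □

### A.3. Proof of Lemma 4.2

Put $m=E[T+1/T]$, so that $|M|\le m$ on $|\operatorname{Re}z|\le1$. The function $L(y)=\log(m/|M(iy)|)$ is nonnegative, and $\int L(y)(1+y^2)^{-1}dy<\infty$.

By Jensen's formula, $M$ has at most $L(y)/\log2$ zeros within distance $1/2$ of $iy$. Integrate this bound against $(1+y^2)^{-1}dy$. The zeros $z_j$ of $M$ in the strip $\mathbb S=\{|\operatorname{Re}z|<\varepsilon\}$ then satisfy $\sum_j(1+|z_j|^2)^{-1}<\infty$. They therefore define a Blaschke product $B$ for the half-plane $\mathbb H=\{\operatorname{Re}z<\varepsilon\}$.

Let $B_0$ be the Blaschke product for $\mathbb S$ with the same zeros, obtained from the disc by conformal mapping. On $\mathbb S$ we have $|B|\le|B_0|$, and $g=M/(mB_0)$ has no zeros and satisfies $|g|\le1$. Thus $-\log|g|$ is a nonnegative harmonic function, and it is at most $L(y)$ at $iy$. By Harnack's inequality, for a constant $c$ depending only on $\varepsilon$,

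$$
-\log|g(x+iy)|\le c\int_{y-1}^{y+1}L(t)\,dt,\qquad|x|\le\varepsilon/2. \tag{A.2}
$$

Let $W_0$ be the outer function on $\mathbb H$ with $|W_0(\varepsilon+iy)|=e^{-L(y)}$. The Poisson kernel of $\mathbb H$ at $x+iy$ is bounded below on $[y-1,y+1]$, uniformly for $|x|\le\varepsilon/2$. Hence (A.2) gives $|W_0|^j\le|g|$ on $|\operatorname{Re}z|\le\varepsilon/2$ for all large integers $j$. Define

$$
W(z)=B(z)\,W_0(z)^j\,(1-z)^{-j}.
$$

On $|\operatorname{Re}z|\le\varepsilon/2$ we have $|W/M|\le|1-z|^{-j}/m$. For $j$ large, $W/(\gamma M)$ is therefore analytic there and is $O((1+|z|)^{-2})$. Moving the inversion contour to $\operatorname{Re}z=\pm\varepsilon/4$ shows that its inverse Fourier transform along $i\mathbb R$ decays exponentially. So $W/(\gamma M)=\hat\nu$ for a finite complex measure $\nu\ne0$.

The function $W$ is bounded on $\mathbb H$ and has no zeros in $\operatorname{Re}z\le-\varepsilon$. It is analytic across $i\mathbb R$, so its singular factor in $\mathbb C_-$ is $e^{c'z}$ for some $c'\ge0$. If $c'>0$, then $We^{-c'z}$ is bounded on $\mathbb C_-$, and hence on $\mathbb H$. The inner function $e^{c'(z-\varepsilon)}$ would then divide $W$ in $\mathbb H$. This is impossible, because on $\mathbb H$ the function $W$ is a Blaschke product times an outer function. □
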